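\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Set}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\gr}{\boldsymbol{\gamma}}
\DeclareMathOperator{\spn}{span}

\title{Broadcasting to Colluding Clients:\\ Masked $k$-Limited-Access Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

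\begin{document}
\maketitle

\begin{abstract}
A $k$-limited-access scheme re-encodes a binary scalar linear index code with $T$ transmissions so that each client is shown at most $k$ rows of the new coding matrix. In existing designs, these rows still expose part of the code. We ask how many transmissions are needed, in the worst case over index codes, if any $s$ clients who pool their rows must learn nothing beyond their own decoding vectors. For fixed $k$ and $s$, we prove that the answer is $\Theta(2^{T/\lceil k/s\rceil})$ when $s$ divides $k$, when $s=2$, and when $k\le s$. For all other pairs, this expression is a lower bound whose exponent is achievable within a factor $1+16/\sqrt{k}$. If a leakage $\epsilon\le 1/2$ in total variation is tolerated for each coalition, the answer is $\Theta((2^T/\epsilon)^{1/k})$ for all fixed $k$ and $s$, as long as this is below $2^{T/\lceil k/s\rceil}$. Collusion thus multiplies the exponent by about $s$ under perfect privacy with $k\ge s$, but costs only a constant factor under constant leakage.
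\end{abstract}

\section{Introduction}

Index coding saves bandwidth by mixing the requests of many clients in the same transmissions~\cite{BBJK}. The coding matrix then carries information about what these clients want and what they hold~\cite{KSCF0}. To contain this leakage, Karmoose, Song, Cardone and Fragouli~\cite{KSCF1} introduced $k$-limited-access schemes. A coding matrix $\bA$ with $T$ rows is replaced by a taller matrix $\bP\bA$, and each client is shown at most $k$ rows, whose sum is the vector it needs for decoding. The worst-case number of transmissions is $\Theta(k2^{T/k})$~\cite{KSCF2}.

These schemes are designed against one curious client, and they bound the leakage without removing it. Every row of $\bP\bA$ lies in the row space of $\bA$, so clients who compare their rows accumulate knowledge of that space. In the order-optimal scheme of~\cite{KSCF2}, a suitable set of $\lceil T/k\rceil$ clients recovers all of it. This leads us to ask: \emph{what does $k$-limited access cost if any $s$ colluding clients must learn nothing except their own decoding vectors?}

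One transmission per client is enough, but there may be $2^T-1$ clients. We can do much better by leaving the row space of $\bA$. Take $k=3$, $s=2$ and $T$ even. The server draws a random matrix $\bZ$ and random vectors $\bz_1,\bz_2$, and for each $\by\in\F_2^{T/2}$ it creates the three rows
\begin{gather*}
[\by\ \zero]\bA+\by\bZ+\bz_1,\qquad [\zero\ \by]\bA+\by\bZ+\bz_2,\\
\by\bZ+\bz_1+\bz_2 .
\end{gather*}
A client who needs $\bg=[\mathbf{u}\ \mathbf{v}]\bA$ receives one row of each type, with $\by=\mathbf{u}$, $\mathbf{v}$ and $\mathbf{u}+\mathbf{v}$, respectively. In their sum the random masks cancel. A short check shows that two clients, with vectors $\bg$ and $\bg'$, can cancel the masks only by forming $\zero$, $\bg$, $\bg'$ or $\bg+\bg'$. This scheme uses $3\cdot2^{T/2}$ transmissions, which we will see is order-optimal.

For fixed $k$ and $s$, and in the worst case over index codes, we establish the following.
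\begin{enumerate}
\item {\it Cost:} perfect privacy requires $\Omega(2^{T/\lceil k/s\rceil})$ transmissions, however the server randomizes its coding matrix.
\item {\it Feasibility:} this order is achievable when $s$ divides $k$, when $s=2$, and when $k\le s$. In every case, its exponent is achievable within a factor $1+16/\sqrt k$.
\item {\it Tradeoff:} with leakage $\epsilon\le1/2$ per coalition, the cost is $\Theta((2^T/\epsilon)^{1/k})$ until this reaches $2^{T/\lceil k/s\rceil}$.
\end{enumerate}

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} defines privacy and states the results. Section~\ref{sec:constr} contains the constructions. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. The lower bounds are proved in the Appendix.

\section{Setup and Problem Formulation}
\label{sec:setup}

\noindent\textbf{Notation.}
Vectors are rows, $[n]=\{1,\dots,n\}$, and $\log=\log_2$. The constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $k$ and $s$, and on nothing else. Throughout the paper,
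\[
t=\lceil k/s\rceil .
\]

\smallskip
\noindent\textbf{Index Coding.}
A server holds $m$ messages of $F$ bits, which form the rows of $\mathbf{B}\in\F_2^{m\times F}$. Each of $n$ clients knows some messages and requests another one. As in~\cite{KSCF1}, a linear index code is given to us as a matrix $\bG\in\F_2^{n\times m}$ of rank $T$ with distinct nonzero rows. The $i$-th row $\bg_i$ is the \emph{decoding vector} of client $i$: the combination $\bg_i\mathbf{B}$ involves its request and otherwise only messages that it knows. Every such $\bG$ arises from some instance. We write $L$ for its row space.

\smallskip
\noindent\textbf{Problem Formulation.}
Fix $T$. A \emph{$k$-limited-access scheme of length $N$} assigns to each such $\bG$, for all $n$ and $m$, a random matrix $\bA_k\in\F_2^{N\times m}$ and random sets $\Set{R}_1,\dots,\Set{R}_n\subseteq[N]$ of size at most $k$. With probability one, the rows of $\bA_k$ indexed by $\Set{R}_i$ must sum to $\bg_i$. The server makes the $N$ transmissions $\bA_k\mathbf{B}$, and privately gives client $i$ the set $\Set{R}_i$ and the corresponding rows of $\bA_k$. Unlike in~\cite{KSCF1}, the server may randomize and the rows need not lie in $L$.

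\smallskip
\noindent\textbf{Access to the Transmissions.}
Withholding a row is not enough to hide it when the messages are public. If $\mathbf{B}$ has full row rank, anyone who reads a transmission and later obtains $\mathbf{B}$ can solve for its row. We therefore assume that client $i$ can read only the transmissions in $\Set{R}_i$, for instance because each transmission has its own key, and we regard all their rows as known to it.

\section{Main Results}
\label{sec:main}

The \emph{view} $\mathsf{V}_{\Set{S}}(\bG)$ of a coalition $\Set{S}\subseteq[n]$ consists of the sets $\Set{R}_i$, $i\in\Set{S}$, and the rows that they index. It always determines $\bg_i$ for $i\in\Set{S}$. We require that it reveal nothing else.

\begin{definition}
A scheme is \emph{$(s,\epsilon)$-private} if the total variation distance between $\mathsf{V}_{\Set{S}}(\bG)$ and $\mathsf{V}_{\Set{S}}(\bG')$ is at most $\epsilon$ whenever $|\Set{S}|\le s$ and $\bG,\bG'$ are $n\times m$ codes of rank $T$ that agree on the rows in $\Set{S}$. We denote by $T_{k,s}(\epsilon)$ the least length of such a $k$-limited-access scheme, and we set $T_{k,s}=T_{k,s}(0)$.
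\end{definition}

The case $\epsilon=0$ is \emph{perfect privacy}. For every prior on $n\times m$ codes it gives
\[
H(L\mid \mathsf{V}_{\Set{S}},T)=H\big(L\mid(\bg_i)_{i\in\Set{S}},T\big),
\]
which is the largest possible value of the entropy metric of~\cite{KSCF1}. Serving each client separately shows that $T_{k,s}\le2^T-1$. Our first theorem bounds the cost of perfect privacy.

\begin{theorem}
\label{thm:perfect}
For all $T\ge2$ and $k,s\ge1$,
\begin{align}
s\sum_{i=0}^{t}\binom{T_{k,s}}{i}\ge 2^T-1. \label{eq:lb}
\end{align}
In the other direction:
\begin{itemize}
\item If $s=1$, then
\begin{align}
T_{k,1}\le k\,2^{\lceil T/k\rceil}. \label{eq:ub1}
\end{align}
\item If $2\le s\le k$, then
\begin{align}
T_{k,s}\le k\,2^{2s+7}\,2^{sT/k}. \label{eq:ub2}
\end{align}
\item If $s\ge2$ and $\tau=\lceil k/(2s-2)\rceil$, then an explicit scheme gives
\begin{align}
T_{k,s}\le k\,2^{\max\{\lceil T/\tau\rceil,\lceil\log k\rceil\}}. \label{eq:ub3}
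\end{align}
\item If $s\ge14$, then
\begin{align}
T_{k,s}=O\Big(T\,2^{\left(1+\frac{8}{s-13}\right)T/t}\Big). \label{eq:ub4}
\end{align}
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:main}
Fix $k$ and $s$. If $s$ divides $k$, or $s=2$, or $k\le s$, then $T_{k,s}=\Theta(2^{T/t})$. In all cases, $T_{k,s}=\Omega(2^{T/t})$ and
\[
\limsup_{T\to\infty}\frac{\log T_{k,s}}{T}\le\Big(1+\frac{16}{\sqrt k}\Big)\frac1t .
\]
\end{corollary}

\begin{proof}
The lower bound follows from~\eqref{eq:lb}. It is matched by~\eqref{eq:ub1} and~\eqref{eq:ub2} when $s$ divides $k$, by~\eqref{eq:ub3} when $s=2$, and by $2^T-1$ when $t=1$. Let $t\ge2$. Since $k>s(t-1)$, the exponent in~\eqref{eq:ub2} exceeds $T/t$ by a factor of at most $1+2/t$. This suffices if $t\ge\sqrt k$. It also suffices if $s\le25$, because then $2/t\le\min\{1,50/k\}\le\sqrt{50/k}$. In the remaining case $s\ge26$ and $s\ge k/t>\sqrt k$, so $8/(s-13)\le16/\sqrt k$ and we use~\eqref{eq:ub4}.
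\end{proof}

Our second theorem shows how the cost falls when some leakage is allowed.

\begin{theorem}
\label{thm:eps}
For all $k,s\ge1$ there are $c,C>0$ such that, for all $T\ge2$ and $0<\epsilon\le1/2$,
\begin{align}
T_{k,s}(\epsilon)&\ge c\,\min\big\{(2^T/\epsilon)^{1/k},\,2^{T/t}\big\}, \label{eq:lbeps}\\
T_{k,s}(\epsilon)&\le \min\big\{C\,(2^T/\epsilon)^{1/k},\,T_{k,s}\big\}. \label{eq:ubeps}
\end{align}
\end{theorem}

These bounds have the same order whenever $(2^T/\epsilon)^{1/k}\le2^{T/t}$. In the three exact cases of Corollary~\ref{cor:main}, they have the same order for every $\epsilon\le1/2$. It is instructive to compare them with the cost $\Theta(k2^{T/k})$ of limited access alone.

\smallskip
\noindent\textbf{$\bullet$ One client, or constant $\epsilon$.}
For fixed $k$ and $s$, the stronger guarantee costs at most a constant factor.

\noindent\textbf{$\bullet$ Perfect privacy, $s$ divides $k$.}
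Protecting against $s$ clients with $k$ rows each has the same order of cost as merely limiting each client to $k/s$ rows.

\noindent\textbf{$\bullet$ Perfect privacy, $k$ close to $s$.}
With $k=s$, coding saves only a constant factor over $2^T-1$. For large $s$, a single additional row per client nearly halves the exponent, by~\eqref{eq:ub4}.

\noindent\textbf{$\bullet$ Growing $k$ and $s$.}
The bound~\eqref{eq:ub3} has no factor exponential in $s$. For example, it gives $T_{k,s}\le8s^2T^2$ for $s\ge2$ and $k=2sT$.

\section{Constructions of Masked Schemes}
\label{sec:constr}

All our schemes have the form $\bA_k=\bP\bA+\bK\bZ$, where $\bA$ is a basis of $L$ and $\bZ$ is random. We first isolate what is needed from $\bP$ and $\bK$.

A \emph{demand} is a nonzero vector $\bd\in\F_2^T$. A \emph{template} of length $N$ consists of matrices $\bP\in\F_2^{N\times T}$ and $\bK\in\F_2^{N\times e}$, for some $e\ge0$, and of a vector $\bw_{\bd}\in\F_2^N$ of weight at most $k$ for each demand, such that
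\[
\bw_{\bd}\bP=\bd,\qquad \bw_{\bd}\bK=\zero .
\]
A set $\Set{D}$ of demands is \emph{safe} if $\bw\bP\in\spn\Set{D}$ for every $\bw$ that satisfies $\bw\bK=\zero$ and is supported within the union of the supports of the $\bw_{\bd}$, $\bd\in\Set{D}$.

\begin{lemma}
\label{lem:mask}
Suppose that in a random template of length $N$, each fixed set of at most $s$ demands is unsafe with probability at most $\epsilon$. Then $T_{k,s}(\epsilon)\le N$.
\end{lemma}

\begin{proof}
The server independently draws the template, a uniform ordered basis $\bA\in\F_2^{T\times m}$ of $L$, and a uniform $\bZ\in\F_2^{e\times m}$. It sets $\bA_k=\bP\bA+\bK\bZ$, writes $\bg_i=\bd_i\bA$, and lets $\Set{R}_i$ be the support of $\bw_{\bd_i}$. Then $\bw_{\bd_i}\bA_k=\bg_i$.

Fix $\Set{S}$ and $\bG,\bG'$ as in the definition. The map $\bd\bA\mapsto\bd$, restricted to $\spn\{\bg_i:i\in\Set{S}\}$, is a uniform linear injection $\iota$ into $\F_2^T$. So the template and $\iota$ have the same joint law under $\bG$ and $\bG'$. They determine the sets $\Set{R}_i$, $i\in\Set{S}$, and the set $\{\bd_i:i\in\Set{S}\}$, which is safe with probability at least $1-\epsilon$.

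Condition on a template and an $\iota$ for which this set is safe. Restrict $\bP$, $\bK$ and $\bA_k$ to the rows seen by $\Set{S}$. Given $\bA$, the restricted $\bA_k$ is uniform among the matrices $\mathbf{M}$ such that $\bw\mathbf{M}=\bw\bP\bA$ whenever $\bw\bK=\zero$. By safety, $\bw\bP\bA=\iota^{-1}(\bw\bP)$ for all these $\bw$. Hence the conditional law of the view is the same under $\bG$ and $\bG'$.
\end{proof}

We often assemble a template from \emph{layers}, each of which serves only some of the demands. Their matrices $\bP$ are stacked, and their matrices $\bK$ are placed block-diagonally. Then $\bw\bK=\zero$ holds if and only if it holds in each layer. Thus $\Set{D}$ is safe if, in every layer, the part of $\Set{D}$ served there is safe.

\smallskip
\noindent\textbf{Case I: a single client.}
Cut $[T]$ into $k$ blocks of size at most $\lceil T/k\rceil$, as in~\cite{KSCF2}. For each $j\in[k]$ and each $\by\in\F_2^T$ supported in block $j$, including $\zero$, create a row $(j,\by)$. In $\bP$ this row is $\by$. In $\bK$, which has $k-1$ columns, it is the $j$-th unit vector if $j<k$, and the all-one vector if $j=k$. Let $\bw_{\bd}$ select the $k$ blocks of $\bd$. The only nonempty subset of these $k$ rows that sums to zero in $\bK$ is the whole set. So each single demand is safe, which proves~\eqref{eq:ub1}.

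\smallskip
\noindent\textbf{Case II: random layers.}
We prove~\eqref{eq:ub2} and~\eqref{eq:ubeps}.

\noindent\textbf{Step 1: one layer.}
Let $b$ be an integer with $e=kb-T-k-1\ge0$. Index the rows by $[k]\times[2^b]$, and draw $\bP$ and $\bK$ uniformly. A \emph{transversal} is a binary vector with exactly one $1$ in each of the $k$ groups. It \emph{fits} $\bd$ if $\bw\bP=\bd$ and $\bw\bK=\zero$. The expected number of transversals that fit $\bd$ is $2^{k+1}$. These events are pairwise independent, since two distinct nonzero binary vectors are linearly independent. By Chebyshev's inequality,
\begin{align}
\Pr[\text{no transversal fits }\bd]\le2^{-k-1}. \label{eq:miss}
\end{align}

A \emph{conflict} for a set $\Set{D}$ is a linearly independent tuple $(\bw_1,\dots,\bw_r,\bw)$, with $1\le r\le s$, such that each $\bw_i$ is a transversal that fits a member of $\Set{D}$, the support of $\bw$ lies in the union of their supports, and $\bw\bK=\zero$. For each $r$ there are at most $2^{kbr}2^{kr}$ candidate tuples. If $|\Set{D}|\le\nu$ with $\nu\ge1$, each is a conflict with probability at most $(\nu2^{-T-e})^r2^{-e}$. The expected number of conflicts is therefore at most
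\begin{align}
\sum_{r=1}^s(\nu2^{2k+1})^r2^{-e}\le2(\nu2^{2k+1})^s2^{-e}. \label{eq:conf}
\end{align}
Suppose that a set $\Set{D}'\subseteq\Set{D}$ of at most $s$ demands is served by fitting transversals and is unsafe. A witness $\bw$ lies outside the span of these transversals, and a basis chosen among them has the same union of supports. So there is a conflict in which $\bw_1$ fits a member of $\Set{D}'$.

\noindent\textbf{Step 2: perfect privacy.}
Let $2\le s\le k$. We build layers $\ell=0,\dots,\lfloor T/k\rfloor$ so that at most $2^u$ demands remain before layer $\ell$, where $u=T-k\ell$. For this layer take
\[
b=\lceil(T+(s-1)u)/k\rceil+2s+5 .
\]
Then $e\ge(s-1)u+2sk+4k-1$. By~\eqref{eq:conf}, the expected number of conflicts for the remaining demands is at most $2^{u+s+2-4k}\le2^{u-k-1}$.

Defer a demand if no transversal fits it, or if the vector $\bw_1$ of some conflict fits it. Serve the others by fitting transversals. By Step~1, every set of at most $s$ of them is safe. By~\eqref{eq:miss}, the expected number of deferred demands is at most $2^{u-k}$, and we fix a layer that meets this bound. In the last layer $u<k$, so nothing is deferred. The total length is at most
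\[
\sum_{\ell\ge0}k\,2^{sT/k-(s-1)\ell+2s+6}\le k\,2^{2s+7}2^{sT/k},
\]
and Lemma~\ref{lem:mask} gives~\eqref{eq:ub2}.

\noindent\textbf{Step 3: leakage $\epsilon$.}
Now let $k$ and $s$ be arbitrary, and let $b_0$ be the least integer such that
\[
e_0:=kb_0-T-k-1\ge\log(8s^{s+1}/\epsilon)+s(2k+1).
\]
Put $J=\lceil\log(2s/\epsilon)/k\rceil$. Draw independent layers $\ell=0,\dots,J-1$ with $b=b_0-\ell$, so that $e=e_0-k\ell\ge0$. Serve each demand in the first layer where a transversal fits it. If there is none, serve it in a final layer built as in Case~I.

Fix a set $\Set{D}$ of at most $s$ demands. By~\eqref{eq:miss}, some member reaches layer $\ell$ with probability at most $s2^{-(k+1)\ell}$. Independently of this event, layer $\ell$ has a conflict for $\Set{D}$ with probability at most $\epsilon2^{k\ell}/(4s)$, by~\eqref{eq:conf}. Counting any use of the final layer as a failure, we obtain
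\[
\Pr[\Set{D}\text{ is unsafe}]\le\sum_{\ell\ge0}\frac{\epsilon}{4}2^{-\ell}+s2^{-(k+1)J}\le\epsilon .
\]
The length is at most $2k2^{b_0}+k2^{\lceil T/k\rceil}=O((2^T/\epsilon)^{1/k})$. Since also $T_{k,s}(\epsilon)\le T_{k,s}$, this proves~\eqref{eq:ubeps}.

\smallskip
\noindent\textbf{Case III: graphs of polynomials.}
Let $\F$ be a finite field of characteristic $2$ with distinct elements $\alpha_1,\dots,\alpha_k$. Let $\V=\F^h$ and $1\le\tau\le k$. We write $\V[x]_{<\tau}$ for the polynomials of degree less than $\tau$ with coefficients in $\V$. Rows are indexed by $[k]\times\V$. The \emph{graph} of $f\in\V[x]_{<\tau}$ is the set $\{(j,f(\alpha_j)):j\in[k]\}$, and $\gr_f$ is its binary indicator vector.

Let $\Set{W}$ be the $\F_2$-span of all the $\gr_f$, and let the columns of $\bK$ span $\Set{W}^\perp$. Thus $\bw\bK=\zero$ if and only if $\bw\in\Set{W}$. Call a set $\Gamma$ of polynomials \emph{closed} if every $\bw\in\Set{W}$ supported on the union of their graphs lies in $\spn\{\gr_f:f\in\Gamma\}$. Demands served by the graphs of a closed set are safe. The empty set is closed, and the next lemma adds one polynomial at a time.

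A \emph{form} is an expression $\lambda(x,y)=\phi(y)-p(x)$, where $\phi:\V\to\F$ is $\F$-linear and $p\in\F[x]_{<\tau}$. For a product $\pi$ of $a$ forms, we put $\pi[f]=\pi(x,f(x))$. This is a polynomial in $\F[x]$ of degree at most $a(\tau-1)$. We say that $\pi$ \emph{kills} $f$ if $\pi[f]=0$.

\begin{lemma}
\label{lem:peel}
Let $f\in\Gamma$ and $|\Gamma|=r$. Suppose that none of the forms $\lambda_1,\dots,\lambda_a$ kills $f$, that each other member of $\Gamma$ is killed by one of them, and that
\[
\max\{r,2a\}\,(\tau-1)<k .
\]
If $\Gamma\setminus\{f\}$ is closed, then so is $\Gamma$.
\end{lemma}

\begin{proof}
After discarding unneeded forms, partition $\Gamma\setminus\{f\}$ into nonempty sets $\Set{B}_1,\dots,\Set{B}_a$ such that $\lambda_i$ kills every member of $\Set{B}_i$. Let $\bw=\sum_{g\in\Set{H}}\gr_g$ be supported on the graphs of $\Gamma$, where $\Set{H}$ is any list of polynomials in $\V[x]_{<\tau}$. Let $w_j\in\{0,1\}$ be the entry of $\bw$ at $(j,f(\alpha_j))$.

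For a product $\pi$ of forms, put $U_\pi=\sum_{g\in\Set{H}}\pi[g]$. In characteristic $2$ we have $U_\pi(\alpha_j)=\sum_{y}\bw(j,y)\pi(\alpha_j,y)$. Hence, if $\pi$ kills all of $\Gamma\setminus\{f\}$,
\begin{align}
U_\pi(\alpha_j)=w_j\,\pi[f](\alpha_j)\quad\text{for all }j\in[k]. \label{eq:iso}
\end{align}

Apply this to $\pi_0=\lambda_1\cdots\lambda_a$. Since $w_j\in\{0,1\}$, the polynomial $U_{\pi_0}(U_{\pi_0}-\pi_0[f])$ vanishes at every $\alpha_j$. Its degree is at most $2a(\tau-1)<k$, so $U_{\pi_0}$ equals $0$ or $\pi_0[f]$. In the second case we append $f$ to $\Set{H}$, which adds $\gr_f$ to $\bw$. We may thus assume that $U_{\pi_0}=0$.

Fix $j_0$ such that $(j_0,f(\alpha_{j_0}))$ lies on no other graph of $\Gamma$. For each $g\in\Gamma\setminus\{f\}$, choose a linear $\phi_g$ that is nonzero on $f(\alpha_{j_0})-g(\alpha_{j_0})$. Define
\begin{align*}
\sigma_i&=\prod_{g\in\Set{B}_i}\big(\phi_g(y)-\phi_g(g(x))\big),\\
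\pi_i&=\sigma_1\cdots\sigma_i\,\lambda_{i+1}\cdots\lambda_a .
\end{align*}
Each $\pi_i$ is a product of at most $r-1$ forms and kills all of $\Gamma\setminus\{f\}$. Moreover, $\lambda_i\pi_i$ and $\sigma_i\pi_{i-1}$ are the same product of at most $r$ forms. By~\eqref{eq:iso}, the polynomial
\[
\lambda_i[f]\,U_{\pi_i}-\sigma_i[f]\,U_{\pi_{i-1}}
\]
vanishes at every $\alpha_j$. Its degree is at most $r(\tau-1)<k$, so it is zero. As $\lambda_i[f]\ne0$, induction on $i$ gives $U_{\pi_a}=0$. But $\pi_a[f](\alpha_{j_0})\ne0$, so~\eqref{eq:iso} yields $w_{j_0}=0$.

Therefore $\bw$ is supported on the graphs of the closed set $\Gamma\setminus\{f\}$, and it lies in their span.
\end{proof}

To prove~\eqref{eq:ub3}, take $h=1$, $\tau=\lceil k/(2s-2)\rceil$ and $|\F|=2^b$, where $b=\max\{\lceil T/\tau\rceil,\lceil\log k\rceil\}$. If $|\Gamma|=r\le s$, use the $r-1$ forms $y-g(x)$ with $g\in\Gamma\setminus\{f\}$. We have $\max\{r,2(r-1)\}\le2s-2$ and $(2s-2)(\tau-1)<k$. By induction, every set of at most $s$ polynomials is closed.

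It remains to define $\bP$. Identify $\F$ linearly with $\F_2^b$, pad each demand with zeros to $\tau b$ bits, and cut it into $\tau$ blocks. Let $f_{\bd}$ interpolate these blocks at $\alpha_1,\dots,\alpha_\tau$, and put $\bw_{\bd}=\gr_{f_{\bd}}$. For $j\le\tau$, row $(j,y)$ of $\bP$ has $y$ in block $j$ and zeros elsewhere, with the padding coordinates deleted. For $j>\tau$ it is zero. Then $\bw_{\bd}\bP=\bd$ and the length is $k2^b$, as claimed.

\smallskip
\noindent\textbf{Case IV: large coalitions.}
Case~III loses a factor of about two in the exponent, because it spends one form on each colluder. With vector-valued polynomials in sufficiently general position, one form can kill three colluders.

Let $s\ge14$ and $\tau=t$, so that $s(t-1)<k$. Let $\F$ be the smallest field of characteristic $2$ with at least $k$ elements. Put $q=|\V|=|\F|^h$ and $M=\lfloor(s-2)/4\rfloor\ge3$.

\noindent\textbf{Step 1: choosing the polynomials.}
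A \emph{flat} is a set $g+\mathbb{U}[x]_{<t}$, where $g\in\V[x]_{<t}$ and $\mathbb{U}\subseteq\V$ is an $\F$-subspace of dimension at most $2t$. There are at most $q^{3t}$ flats, each of size at most $|\F|^{2t^2}$. So at most $C_0q^{3t}$ sets of size $M+1$ lie in a flat, where $C_0\ge1$ depends only on $k$ and $s$.

Keep each polynomial independently with probability $\rho=(2C_0q^{2t})^{-1/M}$, and then delete one member from each of these sets that survives. The expected number of deletions is at most $C_0q^{3t}\rho^{M+1}=\rho q^t/2$. Hence there is a family $\Set{F}$ with at most $M$ members in each flat and
\begin{align}
|\Set{F}|\ge\rho q^t/2=\Omega\big(q^{t(1-2/M)}\big). \label{eq:size}
\end{align}

\noindent\textbf{Step 2: closedness.}
We show by induction on $r\le s$ that every $\Gamma\subseteq\Set{F}$ of size $r$ is closed. It suffices to find $f\in\Gamma$ and $a\le s/2$ forms as in Lemma~\ref{lem:peel}. Any single $g\ne f$ is killed by a form that does not kill $f$. So we may assume that $r-1>s/2$, and in particular $r>M$.

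A triple $\{g_1,g_2,g_3\}$ lies in the flat $g_1+\mathbb{U}[x]_{<t}$, where $\mathbb{U}$ is spanned by the coefficients of $g_2-g_1$ and $g_3-g_1$. Call the triple \emph{bad} if this flat contains $f$. If it is not bad, some $\phi$ vanishes on $\mathbb{U}$ but not on all the coefficients of $f-g_1$. The form $\phi(y)-\phi(g_1(x))$ then kills the whole triple and does not kill $f$.

Choose $f\in\Gamma$ and $\lfloor(r-1)/3\rfloor$ disjoint triples in $\Gamma\setminus\{f\}$ uniformly at random. Given one triple, $f$ is uniform among the other $r-3$ members, and at most $M-3$ of these lie in its flat. The expected number of bad triples is thus at most
\[
\frac{r-1}{3}\cdot\frac{M-3}{r-3}\le\frac{M-1}{3}.
\]
Fix a choice that meets this bound. Use three forms for each bad triple, one for each other triple, and one for each of the at most two leftover members. In total,
\[
a\le\frac{r+3}{3}+\frac{2(M-1)}{3}\le\frac{s+2M+1}{3}\le\frac s2 .
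\]

\noindent\textbf{Step 3: serving all demands.}
Take the least $h$ for which $\rho q^t/2\ge2^{T+1}$. Use $T$ layers, each with the matrix $\bK$ of Case~III and an independent uniform $\bP$. In one layer, the vectors $\gr_f\bP$, $f\in\Set{F}$, are uniform and pairwise independent. By Chebyshev's inequality, they miss a given demand with probability at most $2^T/|\Set{F}|\le1/2$. The expected number of demands missed by all layers is at most $(2^T-1)2^{-T}<1$.

So, for some choice of the layers, every demand is served by a graph from $\Set{F}$. By Step~2, all sets of at most $s$ demands are safe. The length is $Tkq$, and by~\eqref{eq:size},
\[
q=O\Big(2^{\left(1+\frac{2}{M-2}\right)T/t}\Big).
\]
Since $M-2\ge(s-13)/4$, this proves~\eqref{eq:ub4}.

\section{Related Work}
\label{sec:related}

Limited-access schemes were introduced in~\cite{KSCF1}, and the order of their worst-case length was found in~\cite{KSCF2}. Both papers keep all rows inside $L$ and measure the leakage to one client. Locally decodable index codes~\cite{NKLD} limit access in order to reduce the receivers' effort. Private index coding~\cite{NRMDKP} uses shared keys to hide the contents of the messages, whereas we hide the code.

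Masks that cancel during decoding are a standard tool. The closest use that we know of is by Jafarpisheh, Khalesi and Elia~\cite{JKE}, who characterize when each single user of a linear distributed computation can be kept from learning more than its own function. Lemma~\ref{lem:mask} and Case~I rest on the same principle. Our contribution is to determine how the length depends on $k$, $s$ and $\epsilon$.

A template can also be viewed as an information-theoretic form of bounded-collusion functional encryption for inner products, in which a key opens $k$ out of $N$ components of a ciphertext. Gorbunov, Vaikuntanathan and Wee~\cite{GVW} combined polynomial secret sharing with cover-free families to resist collusion, and Ananth and Vaikuntanathan~\cite{AV} obtained ciphertexts that grow linearly in $s$. These works handle general circuits under computational security, and the number of components that a key opens grows with the security parameter. To our knowledge, they yield no comparable bound for fixed $k$.

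The quantity $\lceil k/s\rceil$ comes from cover-free families, in which no set is contained in the union of $s$ others. The largest such family of $k$-subsets of $[N]$ has size $\Theta(N^{\lceil k/s\rceil})$~\cite{EFF}. Our proof of~\eqref{eq:lb} adapts the splitting argument used for these families and for frameproof codes~\cite{Bla}. It must also allow for the fact that covering a client is harmless when its vector is in the span of the coalition. For achievability, being cover-free is not enough: the union of $s$ supports must contain no revealing vector from the \emph{entire span} of the family. The graphs in Case~III are the Kautz--Singleton code~\cite{KS}, and Lemma~\ref{lem:peel} establishes this stronger property for them. It is similar in spirit to results stating that low-weight words in the code of a projective plane are combinations of few lines~\cite{SW}. The family $\Set{F}$ of Case~IV is a variant of a subspace-evasive set~\cite{PR}, obtained by the usual deletion method.

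\section{Conclusion}
\label{sec:concl}

Random masks allow a $k$-limited-access scheme to show a coalition nothing beyond its own decoding vectors. For fixed $k$ and $s$, the worst-case cost is of order $(2^T/\epsilon)^{1/k}$ until it reaches $2^{T/\lceil k/s\rceil}$. When $s$ divides $k$, $s=2$ or $k\le s$, this last order already buys perfect privacy. For general pairs we have determined the exponent of perfect privacy only within a factor $1+16/\sqrt k$. The smallest open case is $(k,s)=(4,3)$, where the cost lies between $\Omega(2^{T/2})$ and $O(2^{3T/4})$.

\section*{Appendix}

We prove~\eqref{eq:lb} and~\eqref{eq:lbeps}. Consider any $(s,\epsilon)$-private scheme of length $N$. Take $n=2^T-1$ clients, indexed by the demands. Let $\bG$ have the rows $\bg_{\bd}=\bd\bA$, where $\bA$ is a uniform $T\times m$ matrix of rank $T$. We will let $m\to\infty$, which leaves $N$ unchanged. In every realization the sets $\Set{R}_{\bd}$ are distinct, because their rows have distinct sums. Say that a coalition $\Set{S}$ \emph{captures} $\bd$ if
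\[
\bd\notin\spn\Set{S}\quad\text{and}\quad\Set{R}_{\bd}\subseteq\bigcup_{\bd'\in\Set{S}}\Set{R}_{\bd'} .
\]
We claim that, for each $\Set{S}$ of size at most $s$,
\begin{align}
\Pr[\Set{S}\text{ captures some demand}]\le\epsilon+\frac{2^{T+sk}}{2^m-2^T}. \label{eq:capture}
\end{align}
To see this, let $\bA'$ be a conditionally independent copy of $\bA$ given $(\bd\bA)_{\bd\in\Set{S}}$, and let $\bG'$ be its code. Test whether the rows of a view span $\bd\bA$ for some $\bd\notin\spn\Set{S}$. If $\Set{S}$ captures a demand, then $\mathsf{V}_{\Set{S}}(\bG)$ passes this test. For each value of $(\bA,\bA')$, the views $\mathsf{V}_{\Set{S}}(\bG)$ and $\mathsf{V}_{\Set{S}}(\bG')$ pass with probabilities that differ by at most $\epsilon$. Finally, given $\bA'$ and $\mathsf{V}_{\Set{S}}(\bG')$, each such $\bd\bA$ is uniform outside the span of the coalition's decoding vectors, while the view spans at most $2^{sk}$ vectors. A union bound over $\bd$ gives~\eqref{eq:capture}.

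Now fix a realization. Write $k=k_1+\dots+k_s$ with $0\le k_j\le t$. Split each $\Set{R}_{\bd}$ into parts $\Set{X}_1(\bd),\dots,\Set{X}_s(\bd)$ with $|\Set{X}_j(\bd)|\le k_j$, and let
\[
\Set{C}_j(\bd)=\{\bd':\Set{X}_j(\bd')=\Set{X}_j(\bd)\}.
\]
For each $j$, these sets partition the demands into at most
\[
M_j=\sum_{i=0}^{k_j}\binom Ni\le(N+1)^{k_j}
\]
classes. If $\bd_j\in\Set{C}_j(\bd)$ for all $j$, then $\Set{R}_{\bd}=\bigcup_j\Set{X}_j(\bd_j)$. In that case $\{\bd_1,\dots,\bd_s\}$ captures $\bd$ unless it spans $\bd$.

\smallskip
\noindent\textbf{Proof of~\eqref{eq:lb}.}
Let $\epsilon=0$. By~\eqref{eq:capture} and a union bound over coalitions, for large $m$ some realization has no capture. Consider such a realization, and suppose that $\sum_jM_j<n$. Since $\sum_{\bd}1/|\Set{C}_j(\bd)|\le M_j$, some demand $\bd$ satisfies
\[
\sum_{j=1}^s\frac1{|\Set{C}_j(\bd)|}<1 .
\]
Let $\theta$ be a uniform linear functional on $\F_2^T$ with $\theta(\bd)=1$. Suppose that $\Set{C}_j(\bd)$, which contains $\bd$, spans a space of dimension $a$. If some functional equals $1$ on all of $\Set{C}_j(\bd)$, then $|\Set{C}_j(\bd)|\le2^{a-1}$, and $\theta$ does so with probability $2^{-(a-1)}$. In any case, this probability is at most $1/|\Set{C}_j(\bd)|$.

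Hence, for some $\theta$, each class $\Set{C}_j(\bd)$ contains a demand $\bd_j$ with $\theta(\bd_j)=0$. These demands do not span $\bd$, so they capture it, which is a contradiction. Thus $\sum_jM_j\ge n$, and~\eqref{eq:lb} follows.

\smallskip
\noindent\textbf{Proof of~\eqref{eq:lbeps}.}
We may assume that $(N+1)^t\le n/(s2^{s+2})$, since otherwise $N=\Omega(2^{T/t})$. Consider any realization. For each $j$, at most $n/(2s)$ demands lie in classes of size less than $n/(2sM_j)$. So at least $n/2$ demands $\bd$ satisfy $|\Set{C}_j(\bd)|\ge n/(2sM_j)$ for all $j$.

For such a $\bd$, choose $\bd_j\in\Set{C}_j(\bd)$ successively, outside $\spn\{\bd,\bd_1,\dots,\bd_{j-1}\}$. The number of choices at step $j$ is at least
\[
\frac{n}{2sM_j}-2^s\ge\frac{n}{4sM_j}.
\]
Each resulting tuple $(\bd_1,\dots,\bd_s)$ captures $\bd$. It also determines $\bd$, through $\Set{R}_{\bd}=\bigcup_j\Set{X}_j(\bd_j)$, so no tuple is counted twice. Among all $n^s$ tuples of demands, the fraction that capture some demand is therefore at least
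\[
\frac n2\prod_{j=1}^s\frac1{4sM_j}\ge\frac{n}{2(4s)^s(N+1)^k}.
\]
Taking expectations, applying~\eqref{eq:capture} and letting $m\to\infty$, we see that the right-hand side is at most $\epsilon$. Hence $N=\Omega((2^T/\epsilon)^{1/k})$, which proves~\eqref{eq:lbeps}.

\end{document}
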